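# The Branching Audit Estimator for Evaluating Loss under Arbitrary Clustering Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate a learner's loss on new clusters when the given clustering is missing, or is wrong in an unknown and data-dependent way. Existing corrections for the resulting leakage need uniformly random errors at a known rate. We determine the minimax error with no model for the errors. Suppose that each record's true cluster leaks into at most $K$ other blocks, that training uses a fraction $\alpha\ge 1/2$ of the blocks, and that the leak-free loss has average resampling variance at most $\gamma$. With $q\ge0$ same-cluster queries, the minimax mean squared error for the leave-one-cluster-out loss is, up to absolute constants,

$$\min\left\{1,\ \frac{\gamma\,(1-\alpha)^{-K}}{q+1}\right\}.$$

Thus a low-variance learner can be validated with no cluster information, and every learner can be validated with a number of queries independent of the size of the data. Logarithmically many training runs suffice, and in general they are necessary.

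## 1 Introduction

Cross-validation relies on independence between the training and validation samples. Records that share a patient, a household or an author violate it. Barnes and Dubrawski [1] describe such data by the mixture model

$$\phi_j\overset{iid}{\sim}H\quad(j\le k),\qquad c_z\overset{iid}{\sim}\text{Categorical}(\pi),\qquad (x_z,y_z)\sim G(\phi_{c_z})\quad(z\le n).\tag{1}$$

The quantity of interest is the *out-of-cluster loss*, the expected loss of a learner $f$ on a record with a fresh parameter $\phi'\sim H$. When the partition $c$ is known, leave-one-cluster-out (LOCO) cross-validation estimates this loss by withholding each record's entire cluster.

Usually only an approximation $\hat c$ is known. If record linkage splits one patient into several apparent patients, the learner can be rewarded for recognizing that person. Barnes and Dubrawski named this *dependency leakage*. Their binomial block bootstrap (B3) removes it asymptotically when records are misplaced uniformly at a known rate.

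Real linkage errors are neither uniform nor of known rate. The missed records may be exactly those from another hospital or a later stage of disease. A clerk can decide whether two given records belong to one person, which we call an *audit*. However, a blind search for the missed records of even one patient takes order $n$ audits.

In this paper, we show that the learner's own losses reveal where to look. The minimax rate in the abstract (Theorem 3.6) has two main consequences, stated here for half-sample cross-validation.

1. With no cluster labels and no audits, consistent estimation is possible if and only if $\gamma2^K\to0$. For variance of order $1/n$, the threshold is at cluster size $\log_2 n$.
2. For any learner with bounded loss, $\Theta(2^K/\varepsilon^2)$ audits are sufficient, and in the worst case necessary, for small error $\varepsilon$. This number does not grow with $n$.

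The key observation is that deleting a record's true cluster leaves a loss of variance about $\gamma$. Either the deletions with this property nearly agree on the answer, or they overlap so much that a few audits find a leaked block.

## 2 Validation with uncertain clusters

B3 [1] injects additional leakage and extrapolates to zero. Its sequel [2] gives faster solvers and a test for leakage, again under independent errors of rate $p_0$. For unknown $p_0$, Theorem 3.3 of [1] proves consistency assuming that only the true $p_0$ gives a zero regression residual. That assumption cannot hold. The columns of the binomial matrix span all polynomials, up to the bootstrap size in degree, in the assumed leakage levels. The expected loss is such a polynomial in the true levels, which are an affine function of the assumed ones. Every candidate therefore has zero population residual, in line with the non-identifiability of mixture proportions [3]. To our knowledge, unknown leakage has remained unresolved even for uniform errors.

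The customary remedy is to coarsen the clustering [4], which carries no guarantee. For contaminated language-model benchmarks, Wei et al. [5] calibrate a correction by deliberately inserting test items. Talwar [6] characterizes when one fixed predictor can be evaluated on data it may have seen. Our estimator can instead retrain.

Recovering a clustering from same-cluster queries takes $\Omega(nk)$ queries in general [7], and fewer under margin assumptions [8]. Targeted queries have also been used to evaluate the linkage itself [9] and to test contaminated distributions [10]. The closest practice to ours uses subsampled retraining or data attribution to find train–test duplicates for inspection [11, 12, 13]. These studies do not bound the error of a corrected loss.

We borrow several tools. Lemma 3.1 applies Cauchy–Schwarz to the Fourier expression for group influence of Saunshi et al. [14]; see also [15]. Deleting points to minimize a variance is a classical robust device [16]. Lemma 3.3 uses the packing–covering duality behind fractional block sensitivity [17]. Algorithm 1 uses geometric resampling [18] together with splitting and roulette [19]. Our contribution is the minimax rate, the estimator that attains it, and the lower bounds.

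## 3 The Branching Audit estimator

After fixing notation, we treat estimation without audits in Section 3.2 and add audits in Section 3.3. Both sections assume that exact resampling averages are available. Section 3.4 removes this assumption and states the final result.

### 3.1 Problem Setup

Fix $n$ records, a possibly randomized learner $f$, and a loss $\ell$ with values in $[0,1]$. The clustering $\hat c$ has $N$ parts, called *blocks*. If no clustering is available, every record is its own block.

For a record $z$, let $U_z$ be the set of blocks other than its own. Its *leaked blocks* $C_z\subseteq U_z$ are those that meet its true cluster. An *audit* of $(z,i)$ reveals whether $i\in C_z$. When $\hat c$ only splits true clusters, this is one comparison of two records.

Let $S$ contain each block independently with probability $\alpha\in(0,1)$, and put $\beta=1/(1-\alpha)$. For $C\subseteq U_z$, let $F_z(C)$ and $v_z(C)$ be the mean and variance of

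$$L_z(C)=\ell\big(y_z,\ f(x_z\mid (S\cap U_z)\setminus C)\big).$$

The data are held fixed, so the randomness comes only from $S$ and $f$. Define

$$\theta=\frac1n\sum_zF_z(C_z),\qquad \bar v=\frac1n\sum_zv_z(C_z).\tag{2}$$

Our target is $\theta$. Cross-validation that trusts $\hat c$ reports the average of $F_z(\emptyset)$ instead.

When $\hat c$ only splits clusters, $\theta$ is the LOCO loss under the true clustering, with training fraction $\alpha$. In particular, under Eq. 1 with singleton blocks, its expectation is the out-of-cluster loss of $f$ trained on an $\alpha$-sample of the other clusters. If $\hat c$ also makes false merges, $\theta$ withholds every block that touches the true cluster.

**Assumption 1.** *For an integer $K\ge1$ and some $\gamma\in(0,\frac14]$, we have $|C_z|\le K$ for all $z$, and $\bar v\le\gamma$.*

**Remark** The sets $C_z$ may be chosen adversarially. The variance condition always holds at $\gamma=1/4$. For smaller $\gamma$ it restricts only leak-free predictions, so it permits memorization. For example, a learner may copy the label of a training record from the same patient and otherwise predict the training mean. With bounded cluster sizes and squared loss, it has $\bar v=O(1/n)$ and can have constant leakage bias.

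We drop the subscript $z$ from $F$, $v$ and $U$ when the record is fixed.

**Lemma 3.1.** *For each $C\subseteq U$ there is a nonnegative measure $\sigma_C$ on $U$ such that, for all $D\subseteq U$,*

$$\sigma_C(U)\le v(C),\qquad \big(F(C\cup D)-F(C)\big)^2\le\beta^{|D|}\,\sigma_C(D).\tag{3}$$

*Proof.* Put $\omega=\beta-1$. Let $\chi_i=\omega^{1/2}$ if $i\notin S$ and $\chi_i=-\omega^{-1/2}$ otherwise. The products $\chi_A=\prod_{i\in A}\chi_i$, for $A\subseteq U$, form an orthonormal basis. Expand $\mathbb E[L_z(C)\mid S]=\sum_A\hat g_C(A)\chi_A$.

Given $S\cap D=\emptyset$, the mean of $\chi_A$ is $\omega^{|A|/2}$ if $A\subseteq D$ and zero otherwise. Hence

$$F(C\cup D)-F(C)=\sum_{\emptyset\ne A\subseteq D}\omega^{|A|/2}\,\hat g_C(A).\tag{4}$$

Set $\sigma_C(i)=\sum_{A\ni i}\hat g_C(A)^2/|A|$. By Parseval, its total mass is at most $v(C)$. Also $\sigma_C(D)\ge\sum_{\emptyset\ne A\subseteq D}\hat g_C(A)^2$. Now apply Cauchy–Schwarz to Eq. 4, using $\sum_{A\subseteq D}\omega^{|A|}=\beta^{|D|}$. □

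A *table* is any triple $(F,v,\sigma)$ that satisfies Eq. 3 for $|C|,|D|\le K$. Here $F$ is defined on sets of size at most $2K$, $v$ and $\sigma$ on sets of size at most $K$, and $F,v$ take values in $[0,1]$. The next two sections hold for arbitrary tables, with $\theta$ and $\bar v$ given by Eq. 2.

### 3.2 Arbitrary leakage without audits

For each record, delete the blocks that leave its loss least variable:

$$\hat C_z\in\arg\min_{|C|\le K}v_z(C),\qquad \hat\theta_0=\frac1n\sum_zF_z(\hat C_z).$$

The set $\hat C_z$ need not equal $C_z$, but it gives nearly the same loss.

**Theorem 3.2.** *If $|C_z|\le K$ for all $z$, then $(\hat\theta_0-\theta)^2\le4\beta^K\bar v$.*

*Proof.* We have $v(\hat C_z)\le v(C_z)$. By Eq. 3, both $F(\hat C_z)$ and $F(C_z)$ are therefore within $(\beta^Kv(C_z))^{1/2}$ of $F(\hat C_z\cup C_z)$. Average over $z$ and apply Jensen's inequality. □

### 3.3 Arbitrary leakage with audits

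For the rest of Section 3, let $\alpha\ge1/2$, so that $\beta\ge2$. For one record, the estimator keeps a set $B\subseteq C_z$ of confirmed leaks and a guess $u$ for the variance $v(C_z)$.

The next lemma supplies a default answer $a$ and a distribution $\mu$ over audits. Wherever the default is far from the truth, a draw from $\mu$ is correspondingly likely to make progress. An extra symbol $\star$ stands for raising the guess $u$.

**Lemma 3.3.** *Let $r=K-|B|\ge1$ and $u>0$. Suppose that*

$$\mathcal D=\{D\subseteq U\setminus B:\ |D|\le r,\ v(B\cup D)\le u\}$$

*is nonempty. Then there are a number $a$ and a sub-probability measure $\mu$ on $(U\setminus B)\cup\{\star\}$ with the following properties. For every $C\supseteq B$ with $|C|\le K$, writing $s=\mu(C\setminus B)+\mu(\star)$,*

1. $(F(C)-a)^2\le12\,\beta^r\max\{u,4v(C)\}\,s$;
2. *if $v(C)\le u$, then $\mu(\star)\le s/9$.*

*Proof.* If $U=B$, take $a=F(B)$ and $\mu=0$. Otherwise consider the zero-sum game in which one player picks $i\in U\setminus B$, the other picks $D\in\mathcal D$, and the payoff is $\mathbf 1[i\in D]$. The minimax theorem gives a value $\tau\in[0,1]$, a distribution $p$ on $U\setminus B$, and a random set $D'\in\mathcal D$ such that

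$$p(D)\ge\tau\quad\text{for all }D\in\mathcal D,\qquad \mathbb P(i\in D')\le\tau\quad\text{for all }i.$$

Let $\bar\sigma=\mathbb E\,\sigma_{B\cup D'}$, which has mass at most $u$. Define

$$a=\mathbb E\,F(B\cup D'),\qquad \mu(i)=\frac{p(i)+\bar\sigma(i)/u}{3},\qquad \mu(\star)=\frac{\tau}{24}.$$

The mass of $\mu$ is less than one. With $D=C\setminus B$,

$$F(C)-a=\mathbb E\big[F(C)-F(C\cup D')\big]+\mathbb E\big[F(B\cup D'\cup D)-F(B\cup D')\big].$$

By Jensen's inequality and Eq. 3, the square of the first term is at most $\beta^r\,\mathbb E\,\sigma_C(D')\le\beta^r\tau v(C)$. The square of the second is at most $\beta^r\bar\sigma(D)$. Thus

$$(F(C)-a)^2\le2\beta^r\big(24\,v(C)\mu(\star)+3u\,\mu(D)\big),$$

which gives Statement 1. If $v(C)\le u$, then $D\in\mathcal D$, so $\mu(D)\ge\tau/3=8\mu(\star)$. This gives Statement 2. □

A *trial* draws from $\mu$, drawing nothing with the leftover probability. If it draws a block, that block is audited. The trial *succeeds* if it draws $\star$ or a block in $C_z$. All trials and recursive calls use fresh randomness.

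**Algorithm 1** Branching Audit for one record

```
 1: procedure Audit(z, B, u)
 2:   if |B| = K then return a = F(B)
 3:   u ← max{ u, min{ v(C) : C ⊇ B, |C| ≤ K } }
 4:   compute a and μ from Lemma 3.3
 5:   run one trial; if it fails then return a
 6:   I ← the outcome of that trial
 7:   W ← number of further trials, up to and including the next success
 8:   if I = ⋆ then
 9:     return a + (1/2) Σ_{j=1..2W} (Audit(z, B, 4u) − a)
10:   with probability 1/4 return a
11:   return a + (4/3) Σ_{j=1..W} (Audit(z, B ∪ {I}, u) − a)
```

The waiting time $W$ compensates for the unknown success probability. It may be long, but its cost is paid only after an equally unlikely first success.

**Lemma 3.4.** *Let $B\subseteq C_z$, $|C_z|\le K$, $r=K-|B|$ and $w=\max\{u,4v(C_z)\}$. The output $Y$ of Algorithm 1 satisfies*

$$\mathbb EY=F(C_z),\qquad \mathbb E(Y-a)^2\le192\,\beta^rw,$$

*and the expected number of audits is at most $18w/u$.*

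*Proof.* Each recursive call enlarges $B$ or quadruples $u$. Once $u\ge1$, Statement 2 of Lemma 3.3 with $C=B$ gives $\mu(\star)=0$. The recursion therefore has bounded depth, and we induct on the remaining depth. If $|B|=K$, then $B=C_z$ and the output is exact.

Write $v=v(C_z)$. The minimum in line 3 is at most $v$. That line therefore leaves $w$ unchanged, does not increase $w/u$, and makes $\mathcal D$ nonempty. We work with the updated $u$.

Let $s$ be the success probability of a trial and let $\Delta=F(C_z)-a$. If $s=0$, Lemma 3.3 gives $\Delta=0$ and the claims hold. Otherwise put $\zeta=\mu(\star)/s$. The variable $W$ is independent of $I$, with $\mathbb EW=1/s$ and $\mathbb EW^2\le2/s^2$.

*Mean.* By induction, each summand in lines 9 and 11 has mean $\Delta$. Hence $\mathbb E(Y-a)=s\,\mathbb EW\,\Delta=\Delta$.

*Second moment.* Let $V_\star$ and $V_+$ bound the variances of the calls in lines 9 and 11. Conditioning on $I$ and $W$ gives

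$$\mathbb E(Y-a)^2\le\tfrac43(1-\zeta)V_++\tfrac12\zeta V_\star+\tfrac83\,\Delta^2/s.\tag{5}$$

Put $M=192\beta^rw$. By Lemma 3.3, the last term is at most $M/6$. By induction we may take $V_+=M/2$, since $\beta\ge2$. There are two cases.

- If $v>u$, quadrupling $u$ leaves $w$ unchanged, so we may take $V_\star=M$. The first two terms of Eq. 5 total at most $\frac23M$.
- If $v\le u$, we may take $V_\star=4M$, and $\zeta\le1/9$. The first two terms total at most $\frac{22}{27}M$.

Since $\frac{22}{27}+\frac16<1$, the bound follows.

*Audits.* Put $Q=18w/u\ge18$. The expected number of trials in this call is $1+s\,\mathbb EW=2$. Line 11 makes $\frac34(1-\zeta)$ calls in expectation, each of expected cost at most $Q$. Line 9 makes $2\zeta$ calls in expectation. Each of these costs at most $Q/4$ if $v>u$. If $v\le u$, each costs at most $18\le Q$, and $\zeta\le1/9$. In both cases the total is at most $2+\frac89Q\le Q$. □

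Let $a_z$ be the default answer of the call Audit$(z,\emptyset,\gamma)$, which is computed without any audit. Draw records $z_1,\dots,z_t$ independently and uniformly, and let $Y_j$ be the output of Audit$(z_j,\emptyset,\gamma)$. The *Branching Audit estimator* is

$$\hat\theta_t=\frac1n\sum_za_z+\frac1t\sum_{j=1}^t(Y_j-a_{z_j}).$$

**Theorem 3.5.** *If $|C_z|\le K$ for all $z$, then $\hat\theta_t$ has the following properties.*

1. *Unbiased:* $\mathbb E\hat\theta_t=\theta$.
2. *Variance:* $\mathrm{Var}(\hat\theta_t)\le192\,\beta^K(\gamma+4\bar v)/t$.
3. *Cost: it makes at most $18t(1+4\bar v/\gamma)$ audits in expectation.*

*Proof.* The $t$ corrections are IID. Apply Lemma 3.4 with $w\le\gamma+4v_z(C_z)$ and average over $z$. □

**Remark** Unbiasedness does not require $\bar v\le\gamma$, and it holds conditionally on the data. As an estimator of the population out-of-cluster loss, $\hat\theta_t$ therefore has exactly the bias of $\theta$. Its mean squared error exceeds that of $\theta$ only by the expected variance in Statement 2.

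### 3.4 Arbitrary leakage with few training runs

A *run* trains $f$ once and evaluates its loss on the records. Ordinary random splits, shared by all records, are enough to replace the exact tables.

**Theorem 3.6.** *Let $\alpha\in[\frac12,1)$, let $q\ge0$ be an integer, and put*

$$\varepsilon^2=\min\left\{1,\frac{\gamma\beta^K}{q+1}\right\},\qquad \eta^2=\min\{\gamma,\varepsilon^2\}.$$

*The following hold with absolute implied constants.*

1. *Upper bound: there is an estimator which, under Assumption 1, makes at most $q$ audits in expectation and satisfies $\mathbb E(\hat\theta-\theta)^2=O(\varepsilon^2)$. It uses $O\big(\beta^{K+1}\eta^{-2}\log(N^K/\eta)\big)$ runs, all chosen in advance.*
2. *Lower bound: if $n\ge4(K+1)(q+K+1)$, every estimator making at most $q$ audits in expectation has $\mathbb E(\hat\theta-\theta)^2=\Omega(\varepsilon^2)$ on some $n$-record instance satisfying Assumption 1. This holds even if it knows $f$ and has unlimited runs.*

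*Proof.* Statement 2 is proved in Section 4. For Statement 1, output $1/2$ if $\varepsilon=1$. Otherwise fit tables by Lemma 3.7 below, and let $\tilde\theta$ and $\tilde v$ be the two averages in Eq. 2 for these tables. Then

$$\mathbb E(\tilde\theta-\theta)^2\le5\varepsilon^2,\qquad \mathbb E\tilde v\le11\gamma.$$

Apply Theorems 3.2 and 3.5 conditionally on the runs. If $q<810$, use $\hat\theta_0$, whose mean squared distance from $\tilde\theta$ is at most $44\beta^K\gamma=O(\varepsilon^2)$. Otherwise use $\hat\theta_t$ with $t=\lfloor q/810\rfloor$. It makes at most $18\cdot45\,t\le q$ audits in expectation. Its mean squared distance from $\tilde\theta$ is at most $192\cdot45\,\beta^K\gamma/t=O(\varepsilon^2)$. □

**Lemma 3.7.** *Let $0<\eta\le1/2$. From $O\big(\beta^{K+1}\eta^{-2}\log(N^K/\eta)\big)$ runs on independent copies of $S$, one can construct tables $(\tilde F_z,\tilde v_z,\tilde\sigma_z)$ such that, for every $z$ and $|C|\le K$,*

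$$\mathbb E\big(\tilde F_z(C)-F_z(C)\big)^2\le5\eta^2,\qquad \mathbb E\,\tilde v_z(C)\le2v_z(C)+9\eta^2.$$

*Proof.* See Appendix A.1. □

## 4 Lower bounds

We give three constructions. The first completes Theorem 3.6. The second shows that the obstruction also occurs for the population loss under Eq. 1. The third shows that logarithmically many runs are needed.

All three use singleton blocks, labels $y=0$ and absolute loss, so a prediction in $[0,1]$ equals its loss. They share a two-point argument. If two targets differ by $\Delta$ and the estimator's outputs can be coupled to agree with probability $p$, then one of the two mean squared errors is at least $p\Delta^2/4$.

**Lemma 4.1.** *Let $m\ge1$ and $0<\rho\le1/2$. Let $X\sim\mathrm{Binomial}(m,\rho)$ and $X'\sim1+\mathrm{Binomial}(m-1,\rho)$. There is a function $\psi$ with values in $[0,1]$ such that $\psi(X)$ and $\psi(X')$ have variance at most $\gamma/16$, and*

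$$\mathbb E\psi(X')-\mathbb E\psi(X)\ge\frac3{32}\min\left\{1,\sqrt{\frac{\gamma}{m\rho}}\right\}.$$

*Proof.* See Appendix A.2. □

**Construction I** We hide the clustering among many equally plausible partitions.

*Proof of Theorem 3.6, Statement 2.* Put $m=2(q+1)$. By Bertrand's postulate there is a prime $P$ with $n/2<(K+1)P\le n$. The condition on $n$ gives $P>\max\{m,K\}$.

Take the points of $\{0,\dots,K\}\times\mathbb Z_P$ as records. Pad to $n$ records with singleton clusters that the learner ignores in training and on which it predicts zero. For each slope $j\in\{1,\dots,m\}$, the lines

$$\{(h,\ b+jh):0\le h\le K\},\qquad b\in\mathbb Z_P,$$

partition the grid into sets of size $K+1$. Two records share at most one line. At a grid point, the learner counts the lines through that point that contain no training record. It predicts $\psi$ of this count, with $\psi$ from Lemma 4.1 for $\rho=\beta^{-K}$.

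In instance $0$, all true clusters are singletons. In instance $j$, the clusters on the grid are the lines of slope $j$. The leak-free count has the law of $X$ in instance $0$ and of $X'$ in instance $j$. All instances therefore satisfy Assumption 1. Since the grid holds over half of the records, the targets of instances $0$ and $j$ differ by $\Omega(\varepsilon)$.

The data and learner are the same in every instance, so only audits can distinguish them. Each audited pair lies on a line of at most one slope. Hence there is a slope $j$ that is audited in instance $0$ with probability at most $q/m\le1/2$. With shared randomness, the outputs on instances $0$ and $j$ agree with probability at least $1/2$. □

**Construction II** Now the data have many columns that resemble patient identifiers. The parameter $\lambda$ is asymptotically the expected number of a record's cluster-mates in a training sample.

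**Theorem 4.2.** *Fix $\alpha\in(0,1)$, $\lambda\ge1$, $\gamma\in(0,\frac14]$ and $q\ge0$. Take Eq. 1 with uniform $\pi$ and $n=\lceil\lambda k/\alpha\rceil$. There is a learner, trained on an $\alpha$-sample, with the following property for all large $k$. Every estimator of its out-of-cluster loss that makes at most $q$ audits has mean squared error*

$$\Omega\big(\min\{1,\ \gamma e^{\lambda}/(q+1)\}\big)$$

*for some $H,G$ under which the loss on a new cluster has variance at most $\gamma$.*

*Proof.* Put $m=4(q+1)$ and let $H$ be uniform on $[0,1]$. Draw $m$ lists, each of $k$ independent uniform values. Records have $m$ coordinates. In model $0$, each coordinate is an independent uniform draw from its list, regardless of the cluster. Model $j$ is the same, except that coordinate $j$ equals the cluster parameter $\phi$.

The learner counts the coordinates whose value does not occur in that coordinate in training. It predicts $\psi$ of this count, with $\rho=e^{-\lambda}$. Given training size $n'$, each list coordinate of a new record is unseen independently with probability $(1-1/k)^{n'}$, which tends to $\rho$ in probability. A fresh $\phi$ is almost surely unseen. So the count converges in law to $X$ in model $0$ and to $X'$ in model $j$. Lemma 4.1 gives the variance bound and the required gap between the targets.

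We average the risk over the lists. All models can then be coupled to produce the same data, by using list $j$ as $\phi_1,\dots,\phi_k$ in model $j$. Consider the execution in which every audit is answered negatively. Model $0$ follows it with probability at least $1-q/k$, because its clusters are independent of the data. Model $j$ follows it unless an audited pair agrees in coordinate $j$.

With probability at least $1-n^2m^3/k^3=1-o(1)$, no pair of records agrees in three coordinates. The audited pairs then involve agreements in at most $2q<m/2$ coordinates. For some $j$, models $0$ and $j$ thus give the same output with probability at least $1/2-o(1)$. □

**Construction III** Finally, we make the influential records hard to locate.

**Theorem 4.3.** *Let $K\ge2$, $\alpha\ge1/2$ and $\gamma=1/4$. Suppose an estimator makes at most $q$ audits and sees $f$ only through $R$ runs. Each run may train on an adaptively chosen subset of the records and returns all $n$ losses. If $n$ is a large multiple of $4$ and $2^Rq^2\le n/32$, its mean squared error for $\theta$ is $\Omega(1)$ on some instance satisfying Assumption 1.*

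*Proof.* Call $h=n/4$ of the records *targets*. Assign to the targets uniformly random disjoint ordered pairs from the other $3h$ records. The learner predicts $1$ at a target when neither member of its pair is in training, and $0$ in all other cases.

In world $+$, a target's cluster contains both members of its pair or neither. In world $-$, it contains exactly one. These choices are fair and independent, and all remaining records are singletons. At a target, $F_z(C_z)=(1-\alpha)^{2-|C_z|}$. The two values of $\theta$ therefore differ by $\alpha^2/8-o(1)\ge1/32-o(1)$ with probability tending to one.

Strengthen each audit to at most two *lookups*. A lookup of a non-target names the target in its cluster, if there is one. We may assume no record is looked up twice. Couple the worlds by a shared fair bit for each pair, which decides whether the member looked up first belongs to the target's cluster. The two executions agree unless both members of some pair are looked up.

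Work in world $+$ and fix a target $z$. Condition on the bits, the other pairs and the estimator's randomness. The pair of $z$ is then uniform over at least $h^2$ possibilities. If both members are looked up, we can recover the pair by replaying the estimator from the $R$ binary losses at $z$ and the positions of these two lookups. So this happens for at most $2^R(2q)^2$ possibilities.

A union bound over targets shows that the executions differ with probability at most $2^{R+2}q^2/h\le1/2$. □

In particular, an accurate estimator with at most $n^{1/4}$ audits needs more than $\frac12\log_2n-5$ runs.

## 5 Extensions

Large clusters call for a small training fraction, as in the experiments of [1], and a bound $K$ may not be known. With exact resampling averages, a simpler estimator covers every $\alpha$ and every clustering. Write $\hat g=\hat g_\emptyset$ and draw a nonempty set $A$ with probability $4\hat g(A)^2/|A|$, drawing nothing otherwise. Audit all of $A$, which by Parseval costs at most one audit in expectation. Return $F(\emptyset)$, plus $|A|\omega^{|A|/2}/(4\hat g(A))$ if a set was drawn and $A\subseteq C_z$. By Eq. 4 this is unbiased for $F(C_z)$. The correction has second moment at most

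$$\frac14\sum_{A\subseteq C_z}|A|\,\omega^{|A|}=\frac14\,\alpha|C_z|\,\beta^{|C_z|}.$$

In the setting of Theorem 4.2, $|C_z|\sim\mathrm{Binomial}(n-1,1/k)$. Averaging $q\ge1$ such corrections over random records then estimates $\theta$ with mean squared error at most $\beta\lambda e^{\beta\lambda}/(4q)$. For $\alpha\le1/(2\lambda)$ this is $O(\lambda e^\lambda/q)$, which has the same exponential term as Theorem 4.2.

The programs behind Theorem 3.6 have size $N^{O(K)}$, but screening by noisy influences [15] shrinks them. Let $T$ contain each block with probability $1/2$. Train independently on two $\alpha$-samples that agree outside $T$ and are independent on $T$. Given that both omit the block of $z$, their losses $L,L'$ at $z$ satisfy $\mathbb E[LL'\mid T]=\sum_{A\cap T=\emptyset}\hat g(A)^2$. Hence

$$I_i:=\mathbb E\big[LL'(-1)^{\mathbf 1[i\in T]}\big]=\sum_{A\ni i}2^{-|A|}\hat g(A)^2,\qquad \sum_iI_i\le1.$$

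By Hoeffding's inequality, $O(\beta\kappa^{-2}\log(N/\kappa))$ shared pairs of runs estimate all $I_i$ within $\kappa$ with probability $1-\kappa$. Keep the blocks whose estimate is at least $2\kappa$, do the same for the square of the loss, and let $J_z$ be the union. When the estimates are accurate, $|J_z|\le2/\kappa$; if the set is larger, replace it by $\emptyset$. With accurate estimates, Eq. 4 and Cauchy–Schwarz also show that replacing $C_z$ by $C_z\cap J_z$ changes each of the first two moments by at most $(3K(2\beta)^K\kappa)^{1/2}$. For small enough $\kappa$, the tables may therefore be restricted to $J_z$. With $K,\alpha,\gamma,q$ fixed, the estimator then uses $O(\log N)$ runs and $O(nN\log N)$ further expected time.

The upper bounds also hold with any probability weights in Eq. 2, which gives the loss on a chosen sub-population. Applying them to indicators of loss ranges, with $\gamma=1/4$, gives each bin of a loss histogram.

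Some questions remain. Our constants are not optimized, audits are assumed correct, and we have not evaluated the estimator empirically. The exact factor $\beta^K$ is proved optimal for the target $\theta$ on arbitrary data. For the population loss under Eq. 1 with large $\alpha$, Theorem 4.2 shows exponential growth in cluster size but does not identify the best exponent.

## 6 Conclusions

We determined, up to absolute constants, how accurately the leave-one-cluster-out loss can be recovered from an arbitrarily wrong clustering with bounded leakage per record. The answer depends on the learner's variance, the training fraction, the number of leaked blocks and the number of audits. It does not depend on the size of the data, and it requires no leakage rate. Validating a learner on new clusters is therefore much easier than finding the clusters.

## A Proofs

### A.1 Proof of Lemma 3.7

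We use Theorem 10 of [20]. For $h\ge2$ IID variables in $[0,1]$ with variance $v$ and unbiased sample variance $\hat v$, it gives

$$\mathbb P\Big(|\sqrt{\hat v}-\sqrt v|>\sqrt{2\Lambda/(h-1)}\Big)\le2e^{-\Lambda}\qquad\text{for all }\Lambda>0.$$

Put $\Lambda=\ln(5N^K/\eta^2)$ and $h=1+\lceil2\Lambda/\eta^2\rceil$, and make $\lceil4h\beta^{K+1}\rceil$ runs. Fix $z$ and $|C|\le K$. A run omits both $C$ and the block of $z$ with probability at least $\beta^{-K-1}$. By Chernoff's bound, fewer than $h$ runs do so with probability at most $e^{-h/2}\le e^{-\Lambda}$.

The losses at $z$ from such runs are IID copies of $L_z(C)$. Let $\hat F(C)$ and $\hat v(C)$ be the sample mean and variance of the first $h$. There are at most $N^K$ sets $C$. By Hoeffding's inequality, the bound above and a union bound, with probability at least $1-\eta^2$ all these estimates exist and satisfy

$$|\hat F(C)-F(C)|\le\eta,\qquad \big|\sqrt{\hat v(C)}-\sqrt{v(C)}\big|\le\eta.$$

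Choose any table such that $|\tilde F(C)-\hat F(C)|\le\eta$ and $\tilde v(C)\le(\sqrt{\hat v(C)}+\eta)^2$ for all $|C|\le K$. This is a convex feasibility problem. If an estimate is missing or the problem is infeasible, use the zero table.

On the event above, the true table is feasible by Lemma 3.1. The chosen table then satisfies $|\tilde F(C)-F(C)|\le2\eta$ and $\tilde v(C)\le(\sqrt{v(C)}+2\eta)^2\le2v(C)+8\eta^2$. All values lie in $[0,1]$, so the complementary event adds at most $\eta^2$ to each expectation. □

### A.2 Proof of Lemma 4.1

Let $X_0\sim\mathrm{Binomial}(m-1,\rho)$ and $\delta=\frac14\min\{1,\sqrt{\gamma/(m\rho)}\}$. Define $\psi(x)$ by clipping $\frac12+\delta(x-\mathbb EX_0)$ to $[0,1]$. Since $\psi$ is $\delta$-Lipschitz, both variances are at most $\delta^2m\rho\le\gamma/16$.

Write $X$ as $X_0$ plus an independent Bernoulli$(\rho)$ variable. Then

$$\mathbb E\psi(X')-\mathbb E\psi(X)=(1-\rho)\,\mathbb E\big[\psi(X_0+1)-\psi(X_0)\big].$$

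The increment is nonnegative, and it equals $\delta$ whenever $\delta|X_0-\mathbb EX_0|\le1/4$. By Chebyshev's inequality, this event fails with probability at most $16\delta^2m\rho\le1/4$. The difference is therefore at least $\frac12\cdot\frac34\,\delta$, as claimed. □
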